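# Pairwise Fair and Community-preserving $k$-Center Clustering: Sharp Bounds and a Constant-factor Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized clustering is pairwise fair at scale $\delta$ if it separates two points with probability at most their distance divided by $\delta$. It preserves communities if it splits each set of diameter $D$ into more than $t$ clusters with probability at most $(D/\delta)^t$. Brubach et al. (2020) turned any $k$-center solution of radius $R$ into one that has both properties at scale $\delta=\psi R$ and has radius $O(R\log k)$ with high probability, for constant $\psi$. They asked whether this can be improved.

We improve it in two ways. First, we achieve pairwise fairness with radius at most $R+(\frac12+o(1))\delta\ln k$ in every outcome. The leading term is a quarter of the one given by their analysis. It is within 4% of optimal for every $\psi$, and exactly optimal for $\psi=\gamma/\ln k$ with fixed $\gamma\le 2$. For community preservation we obtain the coefficient $1$, which is exactly optimal when $\gamma\le1$.

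Second, we remove the logarithm on inputs that do not need it. A polynomial-time algorithm protects all pairs and all communities at scale $\delta$, with radius at most $3$ times the best possible at scale $4\delta$. On planar networks and in bounded dimension, its radius is $O(R+\delta)$.

## 1 Introduction

Clustering is often used to decide which people share a school, a bus route or a voting district. In the $k$-center problem, we choose $k$ centers and minimize the largest distance from a point to its assigned center. This objective pays no attention to where the boundaries fall. An optimal solution may cut through a small neighborhood, and a deterministic algorithm will cut through the same neighborhood every time it is run.

Brubach, Chakrabarti, Dickerson, Khuller, Srinivasan and Tsepenekas (2020) proposed two randomized protections against this. *Pairwise fairness* makes it unlikely that two nearby people are separated. *Community preservation* makes it unlikely that a group of small diameter is scattered over many clusters. The second protection applies to every such group, including groups that nobody has identified in advance.

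Their algorithm pays for these protections with a factor of $O(\log k)$ in the radius. Someone deciding whether to adopt it will want to know how much of this cost is unavoidable, both in the worst case and on the data at hand. We address both questions.

### 1.1 Definitions and Preliminaries

**$k$-center clustering.** The input is a metric space $(U,d)$ with $n$ points and an integer $k$ with $2\le k\le n$. A *clustering* is a map $\phi:U\to U$ taking at most $k$ values, called centers. Its radius is $\max_u d(u,\phi(u))$, and $R^*$ is the smallest possible radius. A clustering is *proper* if every center is assigned to itself. Our algorithms return proper clusterings, while our lower bounds and benchmarks allow improper ones as well. We write $B(u,s)$ for the closed ball of radius $s$ around $u$. A set $S$ is *split* if $|\phi(S)|>1$.

**Pairwise fairness.** A random clustering is *pairwise fair at scale $\delta$* if, for all $u,v\in U$,
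$$\Pr[\phi(u)\ne\phi(v)]\le d(u,v)/\delta .$$
A larger scale is a stronger requirement.

**Community preservation.** A random clustering *preserves communities at scale $\delta$* if, for all $S\subseteq U$ and all integers $t\ge1$,
$$\Pr[|\phi(S)|>t]\le(\operatorname{diam}(S)/\delta)^t .$$
It preserves them *weakly* if this holds for $t=1$. Even the weak form implies pairwise fairness.

**Fair optimum and price of fairness.** Let $\mathrm{OPT}(\delta)$ be the least $r$ such that some random clustering preserves communities at scale $\delta$ and always has radius at most $r$. Its centers may be random. Define $\mathrm{OPT}_{\rm weak}(\delta)$ and $\mathrm{OPT}_{\rm pair}(\delta)$ in the same way for the other two requirements. Each of these values is a distance in $U$. For given $k$ and $\psi$, the *price* of a requirement is the supremum, over inputs with $R^*>0$, of its optimum at scale $\psi R^*$ divided by $R^*$.

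**Conventions.** Terms $o(1)$ refer to $k\to\infty$. Sampling a uniform or exponential variable takes unit time, as does a real arithmetic operation or logarithm.

### 1.2 Related Work

Brubach et al. (2020) enlarge the clusters of a given solution one at a time by independent exponential amounts. Tracking the constants in their proof gives radius $2R+(2+o(1))\delta\ln k$ with probability $1-o(1)$. The factor $2$ comes from replacing centers captured by other clusters, and disappears if improper clusterings are allowed.

Brubach et al. (2021) later allowed arbitrary bounds on pairwise separation probabilities. They obtain a $3$-approximation for the radius while exceeding those bounds by a factor of $2$, using the rounding of Kleinberg and Tardos (2002). For a group listed in the input, their framework bounds the expected number of separated pairs. It does not give the guarantee above for all communities. Earlier, Krauthgamer and Roughgarden (2011) used linear programming and similar rounding to approximate the best separating and padded decompositions of a given metric. Section 4 follows the plan of these two papers. What it adds is a polynomial-size program that controls every set and every $t$ at once.

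Our first algorithm belongs to the family of randomly shifted Voronoi partitions of Miller, Peng and Xu (2013). Miller et al. (2015) proved a geometric tail for the number of clusters meeting a ball, and our Lemma 9 is an analogue of their bound. Filtser (2019) used truncated shifts to bound the diameter in every outcome. These papers use exponential shifts. At rate $\lambda$, such shifts can separate a close pair with probability about $\lambda d(u,v)$, already with two centers. We halve this by using Gumbel shifts, also known as exponential clocks (Buchbinder, Naor and Schwartz, 2013).

The exact collision formula for exponential clocks is known (Moulton and Jiang, 2018). Cohen and Fausti (2023) proved a sharp hyperbolic-tangent bound on the total variation distance between distributions with bounded likelihood ratios. Our Lemma 7 shows that a single draw of the clocks achieves that bound for all pairs simultaneously.

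On the lower bound side, Bartal (1996) showed that expanders force a logarithmic loss in random partitions. Theorem 3 is a quantitative form of that argument. Epasto et al. (2020) proved a logarithmic lower bound for Lipschitz soft-max functions, tight up to a constant factor. It is the closest precedent for the pairwise part of Theorem 4.

### 1.3 Our Contributions

Throughout, let
$$\eta=\frac1{2+\ln k},\qquad M=1+\frac{k(1+\ln k)}{\eta},\qquad \Lambda_k=\frac{\ln M}{1-\eta}=\ln k+2\ln\ln k+O(1).$$
Our first result extends any $k$-center algorithm.

**Theorem 1.** *Given a set $C$ of $k$ centers and $\delta>0$, one can sample in expected time $O(kn)$ a proper clustering that is pairwise fair at scale $\delta$ and always satisfies*
$$d(u,\phi(u))\le d(u,C)+\tfrac12\,\delta\Lambda_k\qquad\text{for all }u\in U.$$
*In particular, if $C$ has radius $R$ and $\delta=\psi R$, the radius is at most $R+(\frac12+o(1))\psi R\ln k$.*

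The same algorithm with a different parameter protects communities.

**Corollary 2.** *With $\delta\Lambda_k$ in place of $\frac12\delta\Lambda_k$, the clustering can be made to preserve communities at scale $\delta$ and to be pairwise fair at scale $2\delta$.*

These bounds hold point by point. By Minkowski's inequality, they also bound the increase in $(\frac1n\sum_u d(u,\phi(u))^p)^{1/p}$ for every $p\ge1$. They therefore cover $k$-median and $k$-means with no violation of fairness, an extension raised by Brubach et al. (2020).

Theorem 1 leaves less than 4% to gain in the leading coefficient, even for algorithms that bound the radius only with high probability. Note that $1/(3\ln2)>0.4808$.

**Theorem 3.** *Fix $0<\gamma<1/(3\ln 2)$ and $\varepsilon>0$. For all large $k$ and every $\psi>0$, there is an input with $R^*=1$ on which every random clustering that is pairwise fair at scale $\delta=\psi R^*$ satisfies*
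$$\Pr[\text{radius}\le\gamma\delta\ln k]\le 3\gamma\ln2+\varepsilon .$$

When fairness at most doubles the radius, we determine both prices exactly. The excess radius needed for communities is twice that needed for pairs.

**Theorem 4.** *Fix $\gamma>0$, let $\psi=\gamma/\ln k$, and let $k\to\infty$. If $\gamma\le2$, the price of pairwise fairness tends to $1+\gamma/2$. If $\gamma\le1$, the price of community preservation, weak or not, tends to $1+\gamma$.*

By Theorem 3, a comparison with $R^*$ cannot avoid the logarithm on all inputs. A comparison with the fair optimum at a larger scale can.

**Theorem 5.** *Given $\delta>0$, one can sample in expected polynomial time a proper clustering that preserves communities at scale $\delta$, is pairwise fair at scale $2\delta$, and always has radius at most*
$$3\min\{\mathrm{OPT}(4\delta),\ \mathrm{OPT}_{\rm weak}(16\delta)\}.$$

This is a bicriteria guarantee, since the benchmark meets a stricter requirement than the output. By Corollary 2, the radius is $O(R^*+\delta\log k)$ on every input. On the geographic inputs that motivate the problem, it is much smaller.

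**Corollary 6.** *If $U$ is a subset of the shortest-path metric of a weighted $K_h$-minor-free graph, the radius in Theorem 5 is at most $3R^*+O(\delta\log h)$. If $U$ has doubling dimension at most $q$, where $q\ge 1$, it is at most $3R^*+O(\delta q)$.*

## 2 The Fair Algorithm

Each center draws a random shift, and each point joins the center whose shifted distance is smallest. We discard draws in which the shifts are spread too widely.

> **Algorithm 1** (centers $c_1,\dots,c_k$; parameter $\lambda>0$)
>
> **Step 1:** Draw independent exponential variables $E_1,\dots,E_k$ of rate $1$.
>
> **Step 2:** If $\max_i E_i>M\min_i E_i$, return to Step 1.
>
> **Step 3:** Assign each $u\in U$ to the center $c_i$ minimizing $d(u,c_i)+\lambda^{-1}\ln E_i$.

Ties have probability zero, and we ignore them. We first bound the effect of Step 2. The variable $\min_iE_i$ is exponential with rate $k$. By memorylessness, $Y=\max_iE_i-\min_iE_i$ is independent of it and has mean $\sum_{j<k}1/j\le1+\ln k$. A draw is therefore discarded with probability
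$$\Pr\Big[\min_iE_i<\frac Y{M-1}\Big]\le\frac{k\,\mathbb E Y}{M-1}\le\eta<\frac12 .$$
So the expected running time is $O(kn)$. Moreover, Step 2 increases the probability of any event by a factor of at most $1/(1-\eta)$. In Lemmas 7 and 9, it thus suffices to analyze independent $E_i$ and then multiply by this factor.

We begin with pairs.

**Lemma 7.** *Algorithm 1 separates $u$ and $v$ with probability at most $\tanh(\lambda d(u,v)/2)/(1-\eta)$.*

*Proof.* Let $D=d(u,v)>0$ and $K=e^{2\lambda D}$. Put $w_i=e^{-\lambda d(u,c_i)}$ and $w_i'=e^{-\lambda d(v,c_i)}$. Then $u$ chooses the index minimizing $E_i/w_i$, and $v$ chooses the index minimizing $E_i/w'_i$. Define
$$p_i=\frac{w_i}{\sum_jw_j},\qquad \rho_i=e^{\lambda D}\,\frac{w_i'}{w_i},\qquad \bar\rho=\sum_ip_i\rho_i .$$
The triangle inequality gives $\rho_i\in[1,K]$.

Both points choose $i$ exactly when $E_j>E_i\max\{w_j/w_i,\,w'_j/w'_i\}$ for all $j\ne i$. Integrating over $E_i$, this has probability
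$$\frac1{\sum_j\max\{w_j/w_i,\,w'_j/w'_i\}}=\frac{p_i\rho_i}{f(\rho_i)},\qquad\text{where } f(s)=\sum_jp_j\max\{s,\rho_j\}.$$
The function $f$ is convex, with $f(1)=\bar\rho$ and $f(K)=K$. On $[1,K]$ it therefore lies below its chord $A_0+A_1s$, where
$$A_0=\frac{K(\bar\rho-1)}{K-1}\ge0,\qquad A_1=\frac{K-\bar\rho}{K-1}\ge0 .$$
The function $s/(A_0+A_1s)$ is concave, with values $1/\bar\rho$ at $1$ and $1$ at $K$. It lies above its own chord, so for $s\in[1,K]$,
$$\frac s{f(s)}\ge\frac{K-s}{K-1}\cdot\frac1{\bar\rho}+\frac{s-1}{K-1}.$$
Take $s=\rho_i$, multiply by $p_i$, and sum over $i$:
$$\Pr[\phi(u)=\phi(v)]\ge\frac{K/\bar\rho+\bar\rho-2}{K-1}\ge\frac{2\sqrt K-2}{K-1}=\frac2{1+e^{\lambda D}}=1-\tanh\frac{\lambda D}2 .\qquad\square$$

Next we bound the distances and check that no center needs to be replaced.

**Lemma 8.** *The output of Algorithm 1 is proper, and $d(u,\phi(u))\le d(u,C)+\lambda^{-1}\ln M$ for every $u$.*

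*Proof.* Write $z_i=\lambda^{-1}\ln E_i$, and suppose that $u$ chooses $c_i$. For every $j$,
$$d(u,c_i)\le d(u,c_j)+z_j-z_i\le d(u,c_j)+\lambda^{-1}\ln M .$$
For $j\ne i$ we also have $z_i<z_j+d(u,c_j)-d(u,c_i)\le z_j+d(c_i,c_j)$. Hence $c_i$ chooses itself. $\square$

Finally, we turn to communities.

**Lemma 9.** *If $S$ has diameter $D$ and $t\ge1$ is an integer, Algorithm 1 satisfies*
$$\Pr[|\phi(S)|>t]\le(1-e^{-\lambda D})^t/(1-\eta).$$

*Proof.* Let $T_i=E_ie^{\lambda d(c_i,S)}$. If some $u\in S$ chooses $c_i$, then for every $j$,
$$T_i\le E_ie^{\lambda d(u,c_i)}\le E_je^{\lambda d(u,c_j)}\le e^{\lambda D}T_j .$$
The $T_i$ are independent exponential variables, so we may view them as the first arrivals of independent Poisson processes. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of the merged process, so that $\Gamma_1=\min_jT_j$. If $|\phi(S)|>t$, then $\Gamma_{t+1}\le e^{\lambda D}\Gamma_1$.

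Given $\Gamma_{t+1}$, the earlier arrivals are distributed as $t$ independent uniform points of $[0,\Gamma_{t+1}]$. All of them are at least $e^{-\lambda D}\Gamma_{t+1}$ with probability $(1-e^{-\lambda D})^t$. $\square$

*Proof of Theorem 1 and Corollary 2.* Apply Lemmas 7–9, using $\tanh x\le x$ and $1-e^{-x}\le x$. Take $\lambda=2(1-\eta)/\delta$ for the theorem and $\lambda=(1-\eta)/\delta$ for the corollary. $\square$

## 3 Lower bounds on the price of fairness

### 3.1 A bound for every scale

We need a standard property of random cubic graphs, whose proof we include.

**Lemma 10.** *For every $\epsilon>0$ there is $\xi>0$ such that, for every even $N$, some $3$-regular multigraph on $N$ vertices has the following property: every set of $s\le\xi N$ vertices spans at most $(1+\epsilon)s$ edges.*

*Proof.* Give each vertex three half-edges, and match the half-edges uniformly at random. Fix a set of $s\le N/4$ vertices, and reveal the partners of its unmatched half-edges one at a time. There are at most $3s$ steps. Whatever the history, each step creates an edge inside the set with probability at most $3s/(3N-6s)\le2s/N$. The probability that some set of size $s$ violates the property is thus at most
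$$(eN/s)^s\,2^{3s}\,(2s/N)^{(1+\epsilon)s}=\big(16e\,(2s/N)^\epsilon\big)^s .$$
Choose $\xi\le1/4$ with $16e(2\xi)^\epsilon\le1/3$. The sum over $1\le s\le\xi N$ is then at most $1/2$. $\square$

*Proof of Theorem 3.* Fix a small $\epsilon\in(0,1/2)$, and take the graph of Lemma 10 with $N\in\{k-2,k-1\}$ even. Put
$$\delta=\psi,\qquad r=\gamma\delta\ln k,\qquad \ell=(1+\epsilon)\gamma\delta\ln2,$$
and choose $W>\max\{1,r,\ell\}$. Give each edge length $\ell$, and truncate shortest-path distances at $W$. Add $k+1$ points at distance $1$ from each other and $W$ from the graph. Some added point is not a center, so $R^*\ge1$. Opening all graph vertices and one added point shows that $R^*=1$.

In a clustering of radius at most $r$, each graph vertex is assigned to a graph vertex at most $r/\ell$ edges away. For large $k$, each cluster therefore contains at most
$$3\cdot2^{r/\ell}=3k^{1/(1+\epsilon)}\le\xi N$$
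graph vertices. By Lemma 10, at least $(1/2-\epsilon)N$ of the $3N/2$ edges have their endpoints separated.

Pairwise fairness bounds the expected number of such edges by $(3N/2)\ell/\delta$. Markov's inequality gives
$$\Pr[\text{radius}\le r]\le\frac{1+\epsilon}{1-2\epsilon}\cdot3\gamma\ln2 .$$
For small enough $\epsilon$, this is at most $3\gamma\ln 2+\varepsilon$. $\square$

### 3.2 Exact bounds

The next lemma shows that the functions $\tanh(x/2)$ and $1-e^{-x}$ in Section 2 are themselves best possible.

**Lemma 11.** *Fix $\theta\in(0,1)$ and $a,\varepsilon>0$, and let $D=a\theta/\ln k$. For all large $k$, there is an input with $R^*=1$ on which every random clustering whose radius is always at most $1+\theta$ has:*

1. *a pair at distance at most $D$ that is separated with probability at least $\tanh(a/2)-\varepsilon$;*
2. *a set of diameter at most $D$ that is split with probability at least $1-e^{-a}-\varepsilon$;*
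3. *a set $S$ of diameter at most $D$ with $\mathbb E|\phi(S)|\ge e^a-\varepsilon$.*

For comparison, run Algorithm 1 on optimal centers with $\lambda=(\ln M)/\theta$. Its radius is at most $1+\theta$, and $\lambda D\to a$. Since $\sum_{t\ge0}(1-e^{-a})^t=e^a$, Lemmas 7 and 9 match all three bounds.

*Proof.* Fix $b\in(0,a)$ and put $m=\lfloor(\ln k)/a\rfloor+1$. For large $k$ we have $\theta<Dm\le1$. Let $\pi$ be the distribution on $\{0,\dots,m\}$ with $\pi(j)$ proportional to $e^{bj}$, and let $\mu=\pi^k$ be the product distribution.

Let $X\subseteq\{0,\dots,m\}^k$ consist of the vectors with at least one zero coordinate, and let $G\subseteq X$ consist of those with at least two. Since
$$\pi(0)\ge(1-e^{-b})e^{-bm}=\Omega(k^{-b/a}),$$
we have $k\pi(0)\to\infty$. Hence $\zeta:=1-\mu(G)\to0$.

*The input.* The points are the vectors in $X$, further points $c_1,\dots,c_k$, and $k+1$ *guards* for each $c_i$. For $x,y\in X$, set
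$$d(x,y)=D\|x-y\|_\infty,\qquad d(x,c_i)=1+Dx_i .$$
Each guard is at distance $1$ from its own $c_i$. All remaining distances are $2$.

Distances inside $X$ come from a norm and are at most $1$, while all other distances lie in $[1,2]$. Also, $|d(x,z)-d(y,z)|\le d(x,y)$ for $x,y\in X$ and $z\notin X$. These facts give the triangle inequality.

In any clustering, some guard of $c_i$ is not a center. So the radius is at least $1$, and a radius below $2$ forces the centers to be exactly $c_1,\dots,c_k$. These centers achieve radius $1$, so $R^*=1$.

Fix a clustering of radius at most $1+\theta$, and let $A_i=\{x\in X:\phi(x)=c_i\}$. These sets partition $X$, and $x_i<m$ on $A_i$. Writing $e_i$ for the $i$th unit vector, we have
$$\mu(A+e_i)=e^b\mu(A)\qquad\text{for all }A\subseteq A_i. \tag{1}$$
In each part below, $x$ is drawn from $\mu$.

*Part 1.* Let $p=e^b/(1+e^b)$. Form $y$ from $x$ by independently moving each coordinate up by one with probability $p$, and down by one otherwise. A move that leaves $\{0,\dots,m\}$ is cancelled. Since $\pi(j)p=\pi(j+1)(1-p)$, the pairs $(x,y)$ and $(y,x)$ have the same distribution. Therefore
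$$\Pr[x,y\in A_i]\le\Pr[x\in A_i,\ y_i\le x_i]+\Pr[y\in A_i,\ x_i\le y_i]=2(1-p)\mu(A_i).$$
Summing over $i$, the vectors $x$ and $y$ lie in $X$ and are separated with probability at least
$$1-2\zeta-2(1-p)=\tanh(b/2)-2\zeta .$$
Their distance is at most $D$.

*Part 2.* The set $S_x=X\cap\{x,x+e_1,\dots,x+e_k\}$ has diameter at most $D$. Let $F_i=\{x\in G:S_x\subseteq A_i\}$. If $x\in F_i$, then $x\in A_i$, so $x_i<m$. The vector $x+e_i$ still has a zero coordinate, so it lies in $S_x$ and hence in $A_i$. By (1), $e^b\mu(F_i)\le\mu(A_i)$. Thus $S_x$ is split with probability at least
$$\mu(G)-\sum_i\mu(F_i)\ge1-\zeta-e^{-b}.$$

*Part 3.* The set $S'_x=X\cap\{x-e_1,\dots,x-e_k\}$ has diameter at most $D$, and it meets $A_i$ whenever $x\in A_i+e_i$. By (1),
$$\mathbb E_x|\phi(S'_x)|\ge\sum_ie^b\mu(A_i)\ge e^b(1-\zeta).$$

The distributions of the pair and of the two sets do not depend on $\phi$. The three bounds therefore survive averaging over a random clustering, and each then holds for some fixed pair or set. Taking $b$ close to $a$, and then $k$ large, completes the proof. $\square$

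*Proof of Theorem 4.* Since $\psi\Lambda_k\to\gamma$, the upper bounds follow from Theorem 1 and Corollary 2 applied to optimal centers.

On the input of Lemma 11, the scale is $\delta=\gamma/\ln k$, so $D/\delta=a\theta/\gamma$. Suppose that $\theta<\gamma/2\le1$. For small $a$ and $\varepsilon$ we have $\tanh(a/2)-\varepsilon>a\theta/\gamma$, so part 1 gives $\mathrm{OPT}_{\rm pair}(\delta)>1+\theta$ for large $k$.

Similarly, if $\theta<\gamma\le1$, we can arrange that $1-e^{-a}-\varepsilon>a\theta/\gamma$. Part 2 then gives $\mathrm{OPT}(\delta)\ge\mathrm{OPT}_{\rm weak}(\delta)>1+\theta$. Let $\theta$ tend to $\gamma/2$ in the first case and to $\gamma$ in the second. $\square$

## 4 Adapting the radius to the input

We now compute a weight $x_{cu}$ for each center $c$ and point $u$ by linear programming. There are exponentially many communities, but each lies in a ball of at most twice its diameter. One constraint per ball turns out to control all values of $t$.

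Let $\mathcal B$ consist of all pairs of points and all balls whose diameter is less than $2\delta$. This family has $O(n^2)$ members. For a radius $r$ and a set of centers $C$, consider nonnegative variables $x_{cu}$, for $c\in C$ and $u\in U$, subject to
$$x_{cu}=0\qquad\text{if } d(c,u)>3r\ \text{ or }\ u\in C\setminus\{c\}, \tag{2}$$
$$1\le\sum_cx_{cu}\le3\qquad\text{for all }u\in U, \tag{3}$$
$$\sum_c\min_{u\in B}x_{cu}\ \ge\ \Big(1-\frac{\operatorname{diam}(B)}{2\delta}\Big)\sum_c\max_{u\in B}x_{cu}\qquad\text{for all }B\in\mathcal B. \tag{4}$$
This is a linear program of polynomial size. To see this, replace each minimum by a variable bounded above by its terms, and each maximum by a variable bounded below by its terms.

> **Algorithm 2** (scale $\delta$)
>
> **Step 1:** Go through the distances $r$ of $U$, including $0$, in increasing order. For each, greedily choose a maximal set $C\subseteq U$ whose pairwise distances exceed $2r$. Stop at the first $r$ for which $|C|\le k$ and (2)–(4) have a solution $x$.
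>
> **Step 2:** While some point is unassigned, draw $c\in C$ and $\tau\in(0,3]$ uniformly and independently. Assign to $c$ every unassigned point $u$ with $x_{cu}\ge\tau$.

Step 2 is the rounding of Kleinberg and Tardos (2002). We first show that it gives the required guarantees from any feasible solution.

**Lemma 12.** *Step 2 runs in expected polynomial time. Its output is proper, has radius at most $3r$, is pairwise fair at scale $2\delta$, and preserves communities at scale $\delta$.*

*Proof.* By (3), each round assigns a given unassigned point with probability at least $1/(3k)$. The expected number of rounds is thus $O(k\log n)$. Properness and the radius bound follow from (2).

Fix $B\in\mathcal B$, and imagine that the draws continue forever. A round *touches* $B$ if $\tau\le\max_{u\in B}x_{cu}$, and *covers* $B$ if $\tau\le\min_{u\in B}x_{cu}$. The touching rounds are independent and identically distributed. By (4), each of them covers $B$ with probability
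$$\frac{\sum_c\min_{u\in B}x_{cu}}{\sum_c\max_{u\in B}x_{cu}}\ge1-\frac{\operatorname{diam}(B)}{2\delta}.$$
Only touching rounds assign points of $B$, and each uses one center. After a covering round, all of $B$ is assigned. So $|\phi(B)|>t$ requires that none of the first $t$ touching rounds covers $B$, which gives
$$\Pr[|\phi(B)|>t]\le\big(\operatorname{diam}(B)/(2\delta)\big)^t .$$

This proves the claim for pairs at distance less than $2\delta$. A set $S$ of diameter $D<\delta$ lies in $B(u,D)$ for any $u\in S$. This ball has diameter at most $2D$ and belongs to $\mathcal B$, so $\Pr[|\phi(S)|>t]\le(D/\delta)^t$. For all other pairs and sets, the required bounds are at least $1$. $\square$

It remains to show that Step 1 stops early enough.

**Lemma 13.** *If $r=\mathrm{OPT}(4\delta)$ or $r=\mathrm{OPT}_{\rm weak}(16\delta)$, then the set $C$ chosen for $r$ has at most $k$ points, and (2)–(4) are feasible.*

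*Proof.* Let $\phi^*$ be a random clustering attaining $r$. Distinct points of $C$ lie in distinct clusters of $\phi^*$, so $|C|\le k$.

Let $\sigma(u)$ be the point of $C$ nearest to $\phi^*(u)$, with ties broken in a fixed order. Since $C$ is maximal, $d(u,\sigma(u))\le r+2r$. For $c\in C$, the point $\phi^*(c)$ is within $r$ of $c$ and farther than $r$ from the rest of $C$, so $\sigma(c)=c$. Hence (2) holds for any $x$ with $x_{cu}=0$ whenever $\Pr[\sigma(u)=c]=0$. Both solutions below have this property. Finally, $\sigma$ only merges clusters of $\phi^*$, so it inherits the community guarantee of $\phi^*$.

*The case $r=\mathrm{OPT}(4\delta)$.* Put $x_{cu}=\Pr[\sigma(u)=c]$, which satisfies (3). Fix $B\in\mathcal B$ and let $z=\operatorname{diam}(B)/(4\delta)<1/2$. Then
$$\sum_c\min_{u\in B}x_{cu}\ge\Pr[|\sigma(B)|=1]\ge1-z,$$
$$\sum_c\max_{u\in B}x_{cu}\le\mathbb E|\sigma(B)|\le\sum_{t\ge0}z^t=\frac1{1-z}.$$
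The ratio of the two sums is at least $(1-z)^2\ge1-2z$, which is (4).

*The case $r=\mathrm{OPT}_{\rm weak}(16\delta)$.* Now $\mathbb E|\sigma(B)|$ may be large. We give weight only to points far from the boundary of their cluster, a device used by Lee and Naor (2005) for Lipschitz extension. Define
$$h_c(u)=d\big(u,\{v:\sigma(v)\ne c\}\big),\qquad g(s)=\min\Big\{3,\ \max\Big\{0,\ \frac s{2\delta}-1\Big\}\Big\},$$
where the distance to the empty set is infinite. Put $y_{cu}=g(h_c(u))$ and $x_{cu}=\mathbb E\,y_{cu}$. Note that $y_{cu}=0$ unless $\sigma(u)=c$. In particular, $\sum_cx_{cu}\le3$.

The event $h_{\sigma(u)}(u)\le s$ says that $B(u,s)$ is split, and so has probability at most $2s/(16\delta)$. Therefore
$$\sum_cx_{cu}=\frac1{2\delta}\int_{2\delta}^{8\delta}\Pr[h_{\sigma(u)}(u)>s]\,ds\ \ge\ \frac1{2\delta}\int_{2\delta}^{8\delta}\Big(1-\frac s{8\delta}\Big)ds=\frac98 .$$
This proves (3).

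Fix $B\in\mathcal B$. If $y_{cu}>0$ for some $u\in B$, then $h_c(u)>2\delta>\operatorname{diam}(B)$, so $\sigma$ assigns all of $B$ to $c$. Thus in each outcome, at most one center has a nonzero weight on $B$. Since $u\mapsto y_{cu}$ is $1/(2\delta)$-Lipschitz,
$$\sum_c\Big(\max_{u\in B}y_{cu}-\min_{u\in B}y_{cu}\Big)\le\frac{\operatorname{diam}(B)}{2\delta}.$$
The left side is convex in $y$, so the same inequality holds for $x$. Together with $\sum_c\max_{u\in B}x_{cu}\ge1$, this gives (4). $\square$

Theorem 5 follows from Lemmas 12 and 13.

*Proof of Corollary 6.* We use the following known padded decompositions. For every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ such that each ball of radius $s\le\gamma_0\Delta$ lies in one part with probability at least $e^{-\beta s/\Delta}$. Here $\gamma_0>0$ is an absolute constant. One can take $\beta=O(\log h)$ for $K_h$-minor-free graphs (Conroy and Filtser, 2025, Theorem 2), and $\beta=O(q)$ in doubling dimension $q$ (see Filtser, 2019, Corollary 1).

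Let $\kappa=\max\{\beta,1/\gamma_0\}$ and $\Delta=16\kappa\delta$, and restrict the partition to $U$. A set of diameter $D$ lies in a ball of radius $D$, so it is split with probability at most $\kappa D/\Delta=D/(16\delta)$. Assign each part to the center that serves one of its points in a fixed optimal $k$-center solution. This shows that
$$\mathrm{OPT}_{\rm weak}(16\delta)\le R^*+16\kappa\delta .$$
Theorem 5 now gives radius at most $3R^*+48\kappa\delta$. $\square$

Algorithm 2 uses only the distances in $U$. It needs neither the underlying graph nor these partitions.

## 5 Conclusion and future directions

We have given worst-case bounds for pairwise fairness and community preservation that hold in every outcome, and whose leading coefficients cannot be lowered uniformly in $\psi$. We have also shown that all communities can be protected with a radius within a constant factor of the fair optimum, at the cost of a constant factor in the scale.

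Two gaps remain. For constant $\psi$, the best coefficient of $\psi\ln k$ lies between $1/(3\ln2)$ and $1/2$ for pairs, and between $1/(3\ln 2)$ and $1$ for communities. The construction of Lemma 11 does not settle this case, because it needs a radius below $2R^*$. We also do not know whether the constants $3$, $4$ and $16$ in Theorem 5 can be reduced. A factor of $2$ in the scale is lost when a community is replaced by a ball, and avoiding that loss is a natural first step.
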